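\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}

\title{Defying Dimensions Modulo 6 with Fewer Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a product $m$ of two distinct primes. We show that a 1-a-strong
representation modulo $m$ of the product of two $n\times n$ matrices can be
computed with $\exp\bigl((c+o(1))\sqrt{\ln n\ln\ln n}\,\bigr)$
multiplications, where $c<1.55$ for infinitely many $n$ and, if $m=6$,
$c<1.89$ for all $n$. Grolmusz's algorithm has $c=3\sqrt2$ at best. The saving
is polynomial; the order of magnitude of the exponent does not change. We also
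obtain, for infinitely many dimensions $t$, matching vector families modulo $m$
of size $\exp\bigl((\frac12-o(1))\ln^2t/\ln\ln t\bigr)$. This is the square of
the size given by the Frankl--Wilson--Grolmusz construction.
\end{abstract}

\section{Introduction}

Over a field, a general $n\times n$ matrix cannot be stored in fewer than
$n^2$ entries, and two such matrices cannot be multiplied with fewer than $n^2$
multiplications. Grolmusz \cite{G-defy} found that modulo 6 both quantities
drop to $n^{o(1)}$ if we accept a {\em 1-a-strong representation} of the
result. In such a representation every monomial of the correct answer has its
correct coefficient. Other monomials may appear too, but each of their
coefficients must be divisible by 2 or by 3.

Here we make these representations cheaper. Put
$$\Lambda(n)=\sqrt{\ln n\,\ln\ln n},$$
and let $\omega<2.376$ be the exponent of matrix multiplication (see
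Section~\ref{s-mmprelim}). The modulus $m$ is fixed throughout, and $o(1)$
terms may depend on it. For $m=pq$, where $p<q$ are primes, we prove the
following.

\begin{itemize}
\item A 1-a-strong representation of the product of two $n\times n$ matrices
can be computed with $\exp((c+o(1))\Lambda(n))$ multiplications, where
$c=\sqrt\omega$ for infinitely many $n$, and $c=\sqrt{(p+1)\omega/2}$ for all
$n$ (Theorem~\ref{main}).

\item For the dot-product of length $n$ the corresponding constants are $1$ and
$\sqrt{(p+1)/2}$ (Theorem~\ref{dot}). This improves the compression of matrices
(Corollary~\ref{compress}) and the size of matching vector families
(Corollary~\ref{mv}).
\end{itemize}

The table compares the values of $c$ for $m=6$.

\begin{center}
\begin{tabular}{lcc}
 & dot-product & matrix product\\ \hline
\cite{G-defy}, optimized, infinitely many $n$
   & $\sqrt2>1.41$ & $3\sqrt2>4.24$\\
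the same, using fast matrix multiplication
   & $\sqrt2>1.41$ & $\omega\sqrt2>2.82$\\
this paper, all $n$
   & $\sqrt{3/2}<1.23$ & $\sqrt{3\omega/2}<1.89$\\
this paper, infinitely many $n$
   & $1$ & $\sqrt\omega<1.55$
\end{tabular}
\end{center}

For squarefree moduli with more prime factors we improve the constant of the
matrix product for infinitely many $n$, but not that of the dot-product
(Theorem~\ref{many}). We do not treat moduli with repeated prime factors.

\subsection{Earlier Results: Matrix Product}

Strassen \cite{Strassen} was the first to multiply matrices with $o(n^3)$
multiplications. The bound on $\omega$ that we use is due to Coppersmith and
Winograd \cite{CW}; any later bound valid in the relevant characteristics can
be substituted for it.

For 1-a-strong representations, Grolmusz obtained $n^{2+o(1)}$ multiplications
in \cite{G-prod}, and $\exp(O(\Lambda(n)))$ modulo $pq$ in \cite{G-defy}. The
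latter algorithm starts from a representation of the dot-product with $t$
multiplications. It uses this once for each of the three indices of the matrix
product, and is left with a product of two $t\times t$ matrices. So it needs
$t^3$ multiplications, or $t^{\omega+o(1)}$ if this last product is computed by
a fast algorithm. These are the first two rows of the table.

\subsubsection{Why does the constant matter?}

First, $c$ stands in the exponent. For infinitely many $n$, our bound is
smaller than the $0.37$th power of the optimized bound of \cite{G-defy}.
Second, the order $\Lambda(n)$ of the exponent cannot be lowered for the matrix
product unless it is lowered for the dot-product (Proposition~\ref{lower}).
That is the long-standing problem of improving the order of growth of matching
vector families, and we do not solve it.

\subsection{Earlier Results: Matrix Compression and Matching Vectors}

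The compression scheme of \cite{G-defy} rests on a low-rank matrix with ones on
the diagonal and no invertible entry elsewhere. Grolmusz \cite{G-sets}
constructed such matrices from the polynomials of Barrington, Beigel and Rudich
\cite{BBR}; see also Kutin \cite{Kutin}. They give the {\em matching vector
families} behind Efremenko's codes \cite{Efremenko} and the private information
retrieval scheme of Dvir and Gopi \cite{DG}.

With the best choice of parameters, the families in dimension $t$ modulo $pq$
have size
$$\exp\Bigl(\bigl(\tfrac14-o(1)\bigr)\frac{\ln^2t}{\ln\ln t}\Bigr).$$
The same expression, with the same constant $\frac14$, already appears in the
Ramsey graphs of Frankl and Wilson \cite{FW}. We know of no earlier improvement
of this constant for matching vector families, and a recent account
\cite{Saraogi} still lists Grolmusz's construction as the best one. The much
shorter codes and retrieval schemes of Ball, Podolskii and Prior \cite{BPP} do
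not use matching vectors. In the other direction, the known lower bounds on the
dimension are only polylogarithmic in the size of the family; see
\cite{BDL,Saraogi}.

\section{Preliminaries}

From now on $m$ is squarefree and has at least two prime factors. We write
$Z_m$ for the ring of integers modulo $m$, and $[\mathcal E]\in\{0,1\}$ for the
truth value of a statement $\mathcal E$.

\subsection{A-strong representations}

For squarefree moduli, the definition in \cite{G-defy} takes the following
form.

\begin{definition}
A polynomial $g$ over $Z_m$ is a {\em 1-a-strong representation} of a
polynomial $f$ if
\begin{itemize}
\item each monomial with a non-zero coefficient in $f$ has the same coefficient
in $g$, and
\item the coefficient in $g$ of each other monomial is divisible by some prime
factor of $m$.
\end{itemize}
A matrix of polynomials represents another one if it does so entry by entry.
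\end{definition}

\begin{example}
Modulo 6, the polynomial $x_1y_1+x_2y_2+3x_1y_2+2x_2y_1$ is a 1-a-strong
representation of $x_1y_1+x_2y_2$, while $x_1y_1+x_2y_2+5x_1y_2$ is not.
\end{example}

All our algorithms are bilinear. They form $t$ products, each of a linear form
in the $x$-variables and a linear form in the $y$-variables, and they output
linear combinations of these products. As in \cite{G-defy}, only the $t$
products are counted. Let $\mu_m(n)$ be the least $t$ for which such an
algorithm computes a 1-a-strong representation of the product of two
$n\times n$ matrices. Let $\delta_m(n)$ be the same quantity for the
dot-product $\sum_{i=1}^nx_iy_i$. Setting variables to zero and dropping
outputs shows that both functions are non-decreasing.

Equivalently, $\delta_m(n)$ is the least $t$ for which there are $n\times t$
matrices $B$ and $C$ over $Z_m$ such that $M=BC^T$ satisfies
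\begin{equation}\label{e-M}
M_{ii}=1,\qquad M_{ij}\text{ is divisible by a prime factor of $m$ if }i\ne j.
\end{equation}

\subsection{Previous results for a-strong representations}\label{s-prev}

This is the theorem that we improve.

\begin{theorem}[\cite{G-defy}]
If $m$ has $r\ge2$ distinct prime factors, then
$$\mu_m(n)\le\exp\Bigl(O\bigl((\ln n)^{1/r}(\ln\ln n)^{1-1/r}\bigr)\Bigr).$$
\end{theorem}

We recall the construction behind it, in a form that keeps track of its cost.
Fix an integer $R\ge1$. Modulo a prime $p$, an integer-valued function $f$ on
$\{0,1\}^N$ has a unique multilinear expansion $\sum_Sa_S\prod_{\nu\in S}z_\nu$
with $a_S\in Z_p$. Its {\em $R$-weight} is
$$\|f\|_p=\sum_{S:\,a_S\ne0}R^{|S|}.$$
We shall use the following facts.
\begin{itemize}
\item The weight is subadditive, and multiplying by a constant does not
increase it. It is submultiplicative, since $|S\cup S'|\le|S|+|S'|$.
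\item Setting a variable to 1 does not increase the weight.
\item A function of $c$ variables has weight at most $(R+1)^c$. If its degree
modulo $p$ is at most $d$, where $d\ge0$ is real, then its weight is also at
most $(1+cR)^d$.
\end{itemize}

\begin{definition}
A {\em test} modulo $m$ on $N$ variables consists of a function
$f_p:\{0,1\}^N\to Z_p$ for each prime $p\mid m$. All these functions must equal
1 at $\mathbf 1=(1,\ldots,1)$, and at every other point at least one of them
must vanish. The {\em $R$-weight} of the test is $\max_p\|f_p\|_p$.
\end{definition}

For integers $d\ge1$ and $s\ge0$, let $K_d(s)$ be the coefficient of $T^{d-1}$
in the power series $(1-T)^{s-1}$. The next lemma collects standard properties
of these binomial coefficients.

\begin{lemma}\label{binom}
\begin{itemize}
\item[(i)] $K_d(0)=1$, and $K_d(s)=0$ for $1\le s<d$.
\item[(ii)] If $W\ge d$ is a power of a prime $p$, then $K_d(s)\bmod p$ depends
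only on $s\bmod W$. In particular, $K_W(s)\equiv[W\mid s]\pmod p$.
\item[(iii)] The function $K_d(\sum_\nu(1-z_\nu))$ on $\{0,1\}^N$ is given by
an integer polynomial of degree less than $d$.
\end{itemize}
\end{lemma}

\begin{proof}
All coefficients of $(1-T)^{-1}$ are 1, and for $1\le s<d$ the polynomial
$(1-T)^{s-1}$ has degree less than $d-1$. This gives (i). Over $Z_p$ we have
$(1-T)^W=1-T^W\equiv1\pmod{T^d}$, which together with (i) gives (ii). For
(iii), expand $(1-T)^{-1}\prod_\nu\bigl(1-(1-z_\nu)T\bigr)$.
\end{proof}

\begin{lemma}[\cite{BBR}]\label{bbr}
For each prime $p\mid m$ let $D_p$ be a power of $p$, and suppose that
$\prod_pD_p>N$. Put $s=\sum_{\nu=1}^N(1-z_\nu)$. Then the functions
$f_p=K_{D_p}(s)\bmod p$ form a test, and $f_p$ has degree less than $D_p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{binom}, $f_p=[D_p\mid s]$, and its degree is as stated. Since
$0\le s\le N$, all the $D_p$ divide $s$ only if $s=0$.
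\end{proof}

If $D_p\le N$, then in this test
\begin{equation}\label{e-bbr}
\|f_p\|_p\le\sum_{j\le D_p}\binom NjR^j\le(eNR/D_p)^{D_p}.
\end{equation}
A test of $R$-weight $t$ on $N$ variables gives $\delta_m(R^N)\le t$
(Lemma~\ref{todot}). For $m=pq$, take $D_p\sim D_q\sim D$, $N\sim D^2$ and
$R\sim D^a$. Then $n=R^N$ satisfies $\ln n\sim aD^2\ln D$, and the logarithm of
the bound \eqref{e-bbr} is asymptotic to
$$(1+a)D\ln D\sim\frac{1+a}{\sqrt{2a}}\,\Lambda(n).$$
The best choice is $a=1$. It gives the constant $\sqrt2$ in our table.

\section{Our result for tests}

The logarithm of \eqref{e-bbr} is a sum of two costs: that of choosing the
variables of a monomial, and that of the chosen variables themselves. In our
test the two costs fall on different factors, and only the larger one is paid.

We cut the variables into short blocks and apply Lemma~\ref{bbr} in each block.
This yields two bits per block. The bit $\alpha$ is cheap modulo $p$ but may be
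expensive modulo $q$, and the bit $\beta$ is the other way round. We then add
up the numbers $Q\alpha+P\beta$ over all blocks, where $P$ and $Q$ are large
constant powers of $p$ and $q$, and we test whether the sum is zero. Modulo
$p$, the multiplier $P$ lets only a few of the expensive bits $\beta$ into any
one product. Modulo $q$, the multiplier $Q$ does the same for the bits
$\alpha$.

The effect of such a multiplier comes from the identity $(1-T)^P=1-T^P$, whose
use in zero-sum problems goes back at least to Olson \cite{Olson}. What is new
here is the use of the test at two scales, with crossed multipliers.

\begin{lemma}\label{count}
Let $W$ be a power of a prime $p$, and let $d,g,h$ be positive integers with
$W\mid h$. Let $\gamma_1,\ldots,\gamma_k,\eta_1,\ldots,\eta_k$ be
$\{0,1\}$-valued functions on $\{0,1\}^N$ with $\|\gamma_i\|_p\le w_1$ and
$\|\eta_i\|_p\le w_2$. Put
$$f=K_d\Bigl(g\sum_{i=1}^k\gamma_i+h\sum_{i=1}^k\eta_i\Bigr).$$
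Then for every $0<y\le1$,
$$\|f\|_p\le\exp\bigl(d\ln(1/y)+kw_1y+kw_2y^W\bigr).$$
\end{lemma}

\begin{proof}
Work over $Z_p$. The polynomial $G=(1-T)^g-1$ is divisible by $T$, and
$H=(1-T)^h-1=(1-T^W)^{h/W}-1$ is divisible by $T^W$. As the $\gamma_i$ and
$\eta_i$ take only the values 0 and 1, $f$ is the coefficient of $T^{d-1}$ in
$$(1-T)^{-1}\prod_{i=1}^k(1+\gamma_iG)(1+\eta_iH).$$
Hence $f$ is a linear combination of the products
$\prod_{i\in I}\gamma_i\prod_{i\in I'}\eta_i$ with $|I|+W|I'|<d$. Such a
product has weight at most
$$w_1^{|I|}w_2^{|I'|}\le y^{-d}(w_1y)^{|I|}(w_2y^W)^{|I'|}.$$
Summing the right-hand side over all $I$ and $I'$ gives
$y^{-d}(1+w_1y)^k(1+w_2y^W)^k$, and the bound follows.
\end{proof}

Every result for two primes in this paper comes from the following theorem.

\begin{theorem}\label{test}
Let $p\ne q$ be primes, let $R\ge1$ be an integer, and let $0<\eps<1$. Let $D$
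be a power of $p$ that is sufficiently large in terms of $p,q,R,\eps$. If
$1\le\lambda\le p$ and
\begin{equation}\label{e-size}
N\ln(R+1)\le(1-\eps)\frac{\lambda^2}{1+\lambda}\,D^2\ln D,
\end{equation}
then there is a test modulo $pq$ on $N$ variables whose $R$-weight is at most
$$\exp\bigl((1+\eps)^3\lambda D\ln D\bigr).$$
\end{theorem}

\begin{proof}
{\em Parameters.} Choose a power $P$ of $p$ and a power $Q$ of $q$ such that
\begin{equation}\label{e-PQ}
Q\ge2/\eps,\qquad\lambda<Q/P<(1+\eps)\lambda.
\end{equation}
This is possible because $\ln q/\ln p$ is irrational. A pair that works for
$\lambda$ also works in a neighborhood of $\lambda$, so finitely many pairs
serve the whole interval $[1,p]$. We may therefore assume that $P$ and $Q$ are
bounded in terms of $p,q,\eps$. All estimates below are for $D\to\infty$ and
are uniform in $\lambda$.

For large $D$ we have $P\mid D$. Put
$$E=\frac{DQ}{P},\qquad c=\Bigl\lfloor\frac{Q\ln D}{\ln(R+1)}\Bigr\rfloor,$$
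and let $k$ be the largest integer with $k(P+Q)<DE$. Then $k\le D^2$, and
$$kc\ln(R+1)\sim\frac{DE}{P+Q}\,Q\ln D=\frac{(Q/P)^2}{1+Q/P}\,D^2\ln D.$$
The function $x^2/(1+x)$ increases for $x>0$. So \eqref{e-size} and
\eqref{e-PQ} give $kc\ge N$ for large $D$. Surplus variables can be set to 1,
so it suffices to construct a test on $kc$ variables. Divide these into $k$
blocks of size $c$.

\medskip
{\em The two bits of a block.} Let $P_0$ and $Q_0$ be the least powers of $p$
and of $q$ that exceed $\sqrt c$. Let $s_i$ be the number of zeros in block
$i$, and put
$$\alpha_i=[P_0\nmid s_i],\qquad\beta_i=[Q_0\nmid s_i].$$
Since $P_0Q_0>c$, we have $\alpha_i=\beta_i=0$ if and only if $s_i=0$.

By Lemma~\ref{binom}, the degree of $\alpha_i$ modulo $p$ is at most
$p\sqrt c$, and the degree of $\beta_i$ modulo $q$ is at most $q\sqrt c$. As
$c=O(\ln D)$, for large $D$ we get
\begin{equation}\label{e-cheap}
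\|\alpha_i\|_p,\ \|\beta_i\|_q\le(1+cR)^{\max(p,q)\sqrt c}
=e^{O(\sqrt{\ln D}\,\ln\ln D)}\le D^\eps.
\end{equation}
Modulo the other prime we use only that these functions have $c$ variables:
\begin{equation}\label{e-dear}
\|\beta_i\|_p,\ \|\alpha_i\|_q\le(R+1)^c\le D^Q.
\end{equation}

\medskip
{\em The test.} Let
$$\sigma=Q\sum_{i=1}^k\alpha_i+P\sum_{i=1}^k\beta_i.$$
Then $0\le\sigma\le k(P+Q)<DE$, and $\sigma=0$ exactly at the point
$\mathbf 1$. Take a power $Q_1\ge E$ of $q$, and a positive integer $u$ with
$uD\equiv1\pmod{Q_1}$. Define
$$f_p=K_D(\sigma)\bmod p,\qquad f_q=K_E(u\sigma)\bmod q.$$
We check the three cases with Lemma~\ref{binom}.
\begin{itemize}
\item If $\sigma=0$, then $f_p=f_q=1$.
\item If $D\nmid\sigma$, then $f_p=0$.
\item Otherwise $\sigma=\ell D$ with $1\le\ell<E$. Then
$u\sigma\equiv\ell\pmod{Q_1}$, so $f_q=K_E(\ell)\bmod q=0$.
\end{itemize}
Thus $(f_p,f_q)$ is a test.

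\medskip
{\em Its weight.} We apply Lemma~\ref{count} twice. By \eqref{e-cheap} and
\eqref{e-dear}, we may take $w_1=D^\eps$ and $w_2=D^Q$ both times. The other
parameters are these:
\begin{center}
\begin{tabular}{c|ccccccc}
prime & $d$ & $\gamma_i$ & $g$ & $\eta_i$ & $h$ & $W$ & $y$\\ \hline
$p$ & $D$ & $\alpha_i$ & $Q$ & $\beta_i$ & $P$ & $P$ & $D^{-(1+\eps)Q/P}$\\
$q$ & $E$ & $\beta_i$ & $uP$ & $\alpha_i$ & $uQ$ & $Q$ & $D^{-(1+\eps)}$
\end{tabular}
\end{center}
In both rows,
$$d\ln(1/y)=(1+\eps)E\ln D,\qquad y\le D^{-(1+\eps)},\qquad
y^W=D^{-(1+\eps)Q}.$$
From $k\le D^2$ we obtain $kw_1y\le D$ and $kw_2y^W\le D^{2-\eps Q}\le1$. Also
$E\le(1+\eps)\lambda D$. So the logarithms of $\|f_p\|_p$ and $\|f_q\|_q$ are
at most
$$(1+\eps)^2\lambda D\ln D+D+1\le(1+\eps)^3\lambda D\ln D,$$
provided that $D$ is large.
\end{proof}

\begin{corollary}\label{asym}
Let $p\ne q$ be primes, let $b\ge2$ and $R\ge1$ be integers, and put
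$\tau=\log_b(R+1)$. Let $w(n)$ be the least $R$-weight of a test modulo $pq$ on
$\lceil\log_bn\rceil$ variables. Then
$$\limsup_{n\to\infty}\frac{\ln w(n)}{\Lambda(n)}\le\sqrt{\frac{(p+1)\tau}2},
\qquad\liminf_{n\to\infty}\frac{\ln w(n)}{\Lambda(n)}\le\sqrt\tau.$$
\end{corollary}

\begin{proof}
Write $N=\lceil\log_bn\rceil$ and $L=N\ln(R+1)$. Then $L\sim\tau\ln n$, and
therefore $\sqrt{L\ln L}\sim\sqrt\tau\,\Lambda(n)$. Fix $0<\eps<1$.

For the first bound, let
$$J=\frac1{1-\eps}\sqrt{\frac{2(p+1)L}{\ln L}}.$$
Let $D$ be the largest power of $p$ not exceeding $J$, and let $\lambda=J/D$.
Then $1\le\lambda<p$ and $\ln D\sim\frac12\ln L$. The right-hand side of
\eqref{e-size} is at least
$$\frac{(1-\eps)J^2\ln D}{p+1}\sim\frac L{1-\eps},$$
so \eqref{e-size} holds for all large $n$. Theorem~\ref{test} gives
$$\ln w(n)\le(1+\eps)^3J\ln D
\sim\frac{(1+\eps)^3}{1-\eps}\sqrt{\frac{p+1}2\,L\ln L}.$$

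For the second bound, let $\lambda=1$ and let $D$ run through the powers of
$p$. Take the largest $N$ satisfying \eqref{e-size}, and put $n=b^N$. Now
$L\sim\frac12(1-\eps)D^2\ln D$ and $\ln L\sim2\ln D$. Along these values of
$n$,
$$\ln w(n)\le(1+\eps)^3D\ln D\sim\frac{(1+\eps)^3}{\sqrt{1-\eps}}\sqrt{L\ln L}.$$
Letting $\eps\to0$ proves both bounds.
\end{proof}

\section{Our result for matrix compression}

We pass from tests to matrices by comparing indices digit by digit, as in
\cite{G-sets}.

\begin{lemma}\label{todot}
Let $b\ge2$. If there is a test modulo $m$ on $N$ variables with $b$-weight
$t$, then $\delta_m(b^N)\le t$.
\end{lemma}

\begin{proof}
Index rows and columns by the words $i,j\in\{1,\ldots,b\}^N$, and substitute
$z_\nu=[i_\nu=j_\nu]$ into $f_p$. The monomial belonging to a set $S$ becomes
the matrix $[i_S=j_S]$, where $i_S$ is the restriction of $i$ to $S$. This
matrix has rank $b^{|S|}$. Thus $f_p$ becomes a matrix of rank at most $t$ over
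$Z_p$, which we write as $B_pC_p^T$ with $t$ columns in each factor. By the
Chinese Remainder Theorem, there are matrices $B$ and $C$ over $Z_m$ that
reduce to $B_p$ and $C_p$ for each $p\mid m$. Since $z=\mathbf 1$ exactly when
$i=j$, the matrix $BC^T$ satisfies \eqref{e-M}.
\end{proof}

\begin{theorem}\label{dot}
Let $m=pq$, where $p<q$ are primes. Then
$$\delta_m(n)\le\exp\Bigl(\bigl(\sqrt{(p+1)/2}+o(1)\bigr)\Lambda(n)\Bigr),$$
and $\delta_m(n)\le\exp\bigl((1+o(1))\Lambda(n)\bigr)$ along an infinite
sequence of integers $n$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{todot} with Corollary~\ref{asym} for $R=b$. The resulting
value $\tau=\log_b(b+1)$ tends to 1 as $b\to\infty$.
\end{proof}

The compression scheme of \cite{G-defy} now works with smaller matrices.

\begin{corollary}\label{compress}
Let $m=pq$, and let $t=\delta_m(n)$, which is bounded in Theorem~\ref{dot}.
There are constant $n\times t$ matrices $B$ and $C$ with the following
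property. If $X=\{x_{ij}\}$ is an $n\times n$ matrix of variables, then the
$t\times t$ matrix $B^TXB$ determines the 1-a-strong representation
$C(B^TXB)C^T$ of $X$.
\end{corollary}

\begin{proof}
Let $M=BC^T$ satisfy \eqref{e-M}. The coefficient of $x_{ij}$ in entry
$(i',j')$ of $M^TXM$ is $M_{ii'}M_{jj'}$. It is 1 if $(i,j)=(i',j')$, and it is
divisible by $p$ or by $q$ otherwise.
\end{proof}

A {\em matching vector family} of size $n$ in $Z_m^t$ consists of vectors
$u_1,\ldots,u_n$ and $v_1,\ldots,v_n$ such that $\langle u_i,v_j\rangle=0$ if
and only if $i=j$. Let $\mathrm{MV}(m,t)$ be the largest size of such a family.

\begin{corollary}\label{mv}
Let $m=pq$, where $p<q$ are primes. Then
$$\ln\mathrm{MV}(m,t)\ge\bigl(\kappa-o(1)\bigr)\frac{\ln^2t}{\ln\ln t}$$
holds with $\kappa=1/(p+1)$ for all $t$, and with $\kappa=1/2$ along an
infinite sequence of dimensions $t$.
\end{corollary}

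\begin{proof}
Let $M=BC^T$ satisfy \eqref{e-M}, and let $B_i$ and $C_j$ denote the rows of
the factors. The vectors $u_i=(1,B_i)$ and $v_j=(1,-C_j)$ have inner products
$1-M_{ij}$, so they form a matching vector family. Hence
$\mathrm{MV}(m,t)\ge n$ whenever $t>\delta_m(n)$.

If $\ln t\sim c\Lambda(n)$ for a constant $c>0$, then
$\ln\ln t\sim\frac12\ln\ln n$, and so
$$\ln n\sim\frac1{2c^2}\cdot\frac{\ln^2t}{\ln\ln t}.$$
For the first claim, fix $c>\sqrt{(p+1)/2}$ and choose $n$ from $t$ so that
$\ln t\sim c\Lambda(n)$. For the second, fix $c>1$, take $n$ from the sequence
in Theorem~\ref{dot}, and choose $t$ from $n$. In both cases
Theorem~\ref{dot} gives $t>\delta_m(n)$ for large $n$. Now let $c$ decrease to
$\sqrt{(p+1)/2}$ and to 1, respectively.
\end{proof}

For $m=6$, the earlier constant $\frac14$ is thus replaced by $\frac13$ in
every large dimension, and by $\frac12$ in infinitely many.

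\section{Our result for matrix multiplication}

\subsection{Preliminaries}\label{s-mmprelim}

A bilinear algorithm over $Z_p$ that multiplies $b\times b$ matrices exactly
with $R$ multiplications is an identity
\begin{equation}\label{e-base}
[i=i',\ j=j',\ l=l']=\sum_{a=1}^RU_a(i,j)\,V_a(j',l)\,W_a(i',l'),
\end{equation}
with all indices in $\{1,\ldots,b\}$. The left-hand side is the coefficient of
$x_{ij}y_{j'l}$ in entry $(i',l')$ of $XY$.

We write $\omega$ for the largest of the exponents of matrix multiplication
over the fields $Z_p$ with $p\mid m$. So for every $\tau>\omega$ and all large
$b$, identities \eqref{e-base} with $R+1\le b^\tau$ exist for all these primes.
Over every field the exponent is at least 2 and less than $2.376$; see
\cite{CW} and \cite[Chapter 15]{BCS}.

The algorithm of \cite{G-defy} runs a separate test for each of the three
equalities in \eqref{e-base}. We run one test for all three. Its monomials are
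then computed by tensor powers of \eqref{e-base}, as in Strassen's recursion
\cite{Strassen}.

\begin{lemma}\label{tomm}
Suppose that for each prime $p\mid m$, there is an identity \eqref{e-base} over
$Z_p$ with at most $R$ terms. If there is a test modulo $m$ on $N$ variables
with $R$-weight $t$, then $\mu_m(b^N)\le t$.
\end{lemma}

\begin{proof}
Index rows and columns by the words in $\{1,\ldots,b\}^N$. For six words
$i,i',j,j',l,l'$, put
$$z_\nu=[i_\nu=i'_\nu,\ j_\nu=j'_\nu,\ l_\nu=l'_\nu]\qquad(1\le\nu\le N).$$
Then $z=\mathbf 1$ exactly when $x_{ij}y_{j'l}$ occurs in entry $(i',l')$ of
$XY$.

Fix $p\mid m$. Multiply together the identities \eqref{e-base} for the digits
$\nu\in S$. This writes $\prod_{\nu\in S}z_\nu$ as a sum of at most $R^{|S|}$
terms, each a product of a function of $(i,j)$, a function of $(j',l)$ and a
function of $(i',l')$. Consequently $f_p(z)$ is a sum of at most
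$\|f_p\|_p\le t$ such terms over $Z_p$. Add zero terms to make their number
exactly $t$, and apply the Chinese Remainder Theorem to each factor. We get
$Z_m$-valued functions $\widetilde U_a,\widetilde V_a,\widetilde W_a$ such that
$$\sum_{a=1}^t\widetilde U_a(i,j)\,\widetilde V_a(j',l)\,\widetilde W_a(i',l')
\equiv f_p(z)\pmod p\qquad\text{for every }p\mid m.$$
The algorithm computes the $t$ products
$$\Pi_a=\Bigl(\sum_{i,j}\widetilde U_a(i,j)x_{ij}\Bigr)
\Bigl(\sum_{j',l}\widetilde V_a(j',l)y_{j'l}\Bigr),$$
and outputs $\sum_a\widetilde W_a(i',l')\Pi_a$ as entry $(i',l')$. In this
entry the coefficient of $x_{ij}y_{j'l}$ is congruent to $f_p(z)$ modulo each
$p$. It is therefore 1 if the monomial belongs to the true entry, and it is
divisible by some $p\mid m$ if not.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $m=pq$, where $p<q$ are primes. A 1-a-strong representation modulo $m$ of
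the product of two $n\times n$ matrices can be computed with
$$\exp\Bigl(\bigl(\sqrt{(p+1)\omega/2}+o(1)\bigr)\sqrt{\ln n\ln\ln n}\,\Bigr)$$
multiplications. Along an infinite sequence of integers $n$, it can be computed
with
$$\exp\Bigl(\bigl(\sqrt\omega+o(1)\bigr)\sqrt{\ln n\ln\ln n}\,\Bigr)$$
multiplications.
\end{theorem}

\begin{proof}
Fix $\tau>\omega$. Choose $b$ and $R$ with $R+1\le b^\tau$ such that identities
\eqref{e-base} exist over both $Z_p$ and $Z_q$. By Lemma~\ref{tomm} and the
monotonicity of $\mu_m$, we have $\mu_m(n)\le w(n)$, with $w$ as in
Corollary~\ref{asym}. Thus $\ln\mu_m(n)/\Lambda(n)$ has upper limit at most
$\sqrt{(p+1)\tau/2}$ and lower limit at most $\sqrt\tau$. Let $\tau$ decrease
to $\omega$.
\end{proof}

The improvement does not depend on fast matrix multiplication. With the
schoolbook algorithm in \eqref{e-base}, the proof gives the constant $3/\sqrt2$
for $m=6$ and all $n$. This is smaller than $2\sqrt2$, which is what the second
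row of our table would give if $\omega$ were 2.

For more primes we combine Lemma~\ref{tomm} with the classical test.

\begin{theorem}\label{many}
Let $m$ be a product of $r\ge2$ distinct primes. Along an infinite sequence of
integers $n$,
$$\mu_m(n)\le\exp\Bigl(\bigl((r\omega)^{1/r}+o(1)\bigr)
(\ln n)^{1/r}(\ln\ln n)^{1-1/r}\Bigr).$$
\end{theorem}

\begin{proof}
Fix $\eps>0$ and $\tau>\omega$. Apply Dirichlet's theorem on simultaneous
approximation to the numbers $1/\ln p$, $p\mid m$. It gives arbitrarily large
integers $D$, and powers $D_p$ of the primes $p\mid m$, with
$D\le D_p\le(1+\eps)D$. Put
$$N=D^r-1,\qquad b=\lfloor D^{1/\tau}\rfloor,\qquad R=D,\qquad n=b^N.$$
For large $D$, identities \eqref{e-base} with at most $R$ terms exist. By
Lemma~\ref{bbr}, inequality \eqref{e-bbr} and Lemma~\ref{tomm},
$$\ln\mu_m(n)\le(1+\eps)D\ln(eD^r)\sim(1+\eps)\,rD\ln D.$$
Here $\ln n\sim\tau^{-1}D^r\ln D$ and $\ln\ln n\sim r\ln D$, so
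$$rD\ln D\sim(r\tau)^{1/r}(\ln n)^{1/r}(\ln\ln n)^{1-1/r}.$$
Let $\eps\to0$ and $\tau\to\omega$.
\end{proof}

The same calculation with $b=R=D$ gives the classical constant $r^{1/r}$ for
the dot-product. The algorithm of \cite{G-defy} multiplies this constant by 3,
or by $\omega$ if fast matrix multiplication is used. Theorem~\ref{many}
multiplies it only by $\omega^{1/r}$.

Finally, we bound the cost of the matrix product from below by that of the
dot-product.

\begin{proposition}\label{lower}
For every $n$, we have $\mu_m(n)\ge\delta_m(n^2)$.
\end{proposition}

\begin{proof}
Take an algorithm with $t=\mu_m(n)$ products, and name its coefficients as in
the proof of Lemma~\ref{tomm}. Let $M_{(i,j),(i',j')}$ be the coefficient of
$x_{ij}y_{j'1}$ in the output entry $(i',1)$. This $n^2\times n^2$ matrix
satisfies \eqref{e-M}, and
$$M_{(i,j),(i',j')}=\sum_{a=1}^t\widetilde U_a(i,j)\cdot
\bigl(\widetilde V_a(j',1)\,\widetilde W_a(i',1)\bigr)$$
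factors it through dimension $t$.
\end{proof}

Since $\Lambda(n^2)\sim\sqrt2\,\Lambda(n)$, an infinite sequence of $n$ on
which Theorem~\ref{main} held with a constant smaller than $\sqrt2$ would
improve Theorem~\ref{dot} and Corollary~\ref{mv} further. Our constant
$\sqrt\omega$ is less than $1.09\sqrt2$, and it equals $\sqrt2$ if $\omega=2$.

\end{document}
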